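\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Oh}{\mathcal{O}}

\newtheorem{RHP}{Riemann-Hilbert problem}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{prop}[thrm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{On the Zakharov-Shabat potential of the real Ginibre ensemble: an elementary proof of its asymptotics, with the sharp remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baik and Bothner described the limit law of the largest real eigenvalue of a real Ginibre matrix through the member $\gamma=1$ of a family of Zakharov-Shabat potentials $q(x;\gamma)$, $0\le\gamma\le1$. Minakov proved the regularity of $q$ and found its behaviour as $x\to-\infty$ by nonlinear steepest descent.

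We derive his formulas from a geometrically convergent series, a scalar factorization and Cauchy's formula. One assertion has to be corrected: the remainders were stated to be $\Oh(\e^{-C|x|})$ for every $C$, and we prove that this is false. For fixed $\gamma\in(0,1]$ all the formulas hold with $C=2\Re\sqrt{4\pi i-2\ln\gamma}$, and the formula for $q$ fails for every larger $C$. Any prescribed $C$ is reached by adding finitely many explicit corrections.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\gamma\in[0,1]$, $x\in\R$ and $R(k)=-\sqrt\gamma\,\e^{-k^2/4}$. The following problem comes from \cite{BB18}; we use the normalization of \cite{M}.

\begin{RHP}\label{RHP}
Determine a $2\times2$ matrix $\M(k)=\M(x;k;\gamma)$ such that
\begin{itemize}
\item $\M$ is analytic off $\R$ and extends continuously to $\R$ from above and from below;
\item its boundary values are related by
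\[
\M_-=\M_+\begin{pmatrix}1&R(k)\e^{-2ikx}\\-R(k)\e^{2ikx}&1-R(k)^2\end{pmatrix},\qquad k\in\R;
\]
\item $\M(k)$ tends to the identity matrix as $k\to\infty$.
\end{itemize}
\end{RHP}

\noindent Put $q(x;\gamma)=-2i\lim_{k\to\infty}k\,\M_{12}(k)$ and
\begin{equation}\label{F}
F(2s)=\exp\left[-\frac12\int_s^{\infty}\left(q(x;1)+\int_x^\infty q^2(y;1)\,\d y\right)\d x\right].
\end{equation}
Building on Rider, Sinclair \cite{RS} and Poplavskyi, Tribe, Zaboronski \cite{PTZ}, Baik and Bothner \cite{BB18} showed that $F$ is the limiting distribution function of $\lambda_{\max}-\sqrt n$. Here $\lambda_{\max}$ is the largest real eigenvalue of an $n\times n$ matrix with independent $N(0,1)$ entries.

The behaviour of $q$ at $-\infty$ is the subject of the main theorem of Minakov \cite[Theorem 2]{M}, and our purpose is to give a simple proof of it. \emph{As printed, that theorem is not correct}: its main terms are right, but its remainders are not $\Oh(\e^{-C|x|})$ for all $C$. Parts (a)--(e) below are his statements, with the largest $C$ for which they all hold. Part (f) shows that the change is necessary.

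For $\gamma\in(0,1]$ we write
\[
\kappa=\sqrt{-2\ln\gamma},\qquad z_n=\sqrt{\kappa^2+4\pi in}\quad(n\in\mathbb Z\setminus\{0\},\ \Re z_n>0),\qquad \mu=\Re z_1,
\]
\[
T(z)=\exp\left[\frac1{2\pi i}\int_\R\frac{\ln(1-\gamma\e^{-s^2/2})}{s-iz}\,\d s\right]\quad(\Re z>0),
\]
\[
T_1=-\frac1{2\pi}\int_\R\ln(1-\gamma\e^{-s^2/2})\,\d s=\frac1{\sqrt{2\pi}}\sum_{n\ge1}\frac{\gamma^n}{n^{3/2}}=\frac{\mathrm{Li}_{3/2}(\gamma)}{\sqrt{2\pi}}.
\]
For $\gamma=1$ this gives $\kappa=0$, $\mu=\sqrt{2\pi}$ and $T_1=\zeta(\frac32)/\sqrt{2\pi}$.

\begin{thrm}\label{main}
\begin{enumerate}[(a)]
\item For each $\gamma\in[0,1]$, $q$ is infinitely differentiable in $x\in\R$.
\item For each $x\in\R$, $q$ is continuous in $\gamma\in[0,1]$.
\item Fix $\gamma\in(0,1)$ and let $L_{-1}=T(\kappa)^2/\kappa$. Then $L_{-1}>0$ and, as $x\to-\infty$,
\begin{align*}
q(x;\gamma)&=\frac{8\kappa^2L_{-1}\e^{2\kappa x}}{4\kappa^2-L_{-1}^2\e^{4\kappa x}}+\Oh(\e^{-2\mu|x|}),\\
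\int_x^\infty q^2(y;\gamma)\,\d y&=2T_1-\frac{4\kappa L_{-1}^2\e^{4\kappa x}}{4\kappa^2-L_{-1}^2\e^{4\kappa x}}+\Oh(\e^{-2\mu|x|}).
\end{align*}
\item Let $\gamma=1$. As $x\to-\infty$,
\[
q(x;1)=\frac2{L_1-2x}+\Oh(\e^{-2\mu|x|}),\qquad
\int_x^\infty q^2(y;1)\,\d y=2T_1-\frac2{L_1-2x}+\Oh(\e^{-2\mu|x|}).
\]
Here, with $\Sigma$ the polygonal line through $-\infty,-\frac14,-\frac i4,\frac14,+\infty$,
\[
L_1=2-\frac1\pi\int_\Sigma\ln\left((1-\e^{-s^2/2})\frac{s^2+1}{s^2}\right)\frac{\d s}{s^2}=-\sqrt{\frac2\pi}\,\zeta\!\left(\tfrac12\right)=1.165194\ldots
\]
\item Let $\gamma=1$. As $x\to-\infty$,
\[
\int_x^\infty q(y;1)\,\d y=\ln(L_1-2x)+\tfrac12\ln2+\Oh(\e^{-2\mu|x|}).
\]
\item Fix $\gamma\in(0,1]$ and let $q_0(x)$ be the main term of $q$ in (c) or (d). As $x\to-\infty$,
\[
q(x;\gamma)-q_0(x)=\Re\left(A\e^{2z_1x}\right)+o(\e^{-2\mu|x|}),\qquad A=-\frac{4T(z_1)^2}{z_1}\ne0.
\]
Thus the exponent $2\mu$ is optimal for $q$. Moreover, none of the five remainders in (c)--(e) is $\Oh(\e^{-C|x|})$ for all $C$.
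\end{enumerate}
\end{thrm}

\noindent A version of (c)--(e) that does hold for every $C$ is Proposition \ref{anyC}.

\begin{cor}
There is $c>0$ such that $F(s)=c\,\e^{\frac{\zeta(3/2)}{2\sqrt{2\pi}}s}\big(1+\Oh(\e^{-\sqrt{2\pi}|s|})\big)$ as $s\to-\infty$.
\end{cor}
\begin{proof}
The integrand in \eqref{F} is integrable at $+\infty$ by Lemma \ref{integrals}, and by (d) it equals $2T_1+\Oh(\e^{-2\sqrt{2\pi}|x|})$ at $-\infty$.
\end{proof}

\noindent The value of $c$ was found by FitzGerald, Tribe and Zaboronski \cite{FTZ}.

\begin{rem}[Comparison of the proofs]
In \cite{M}, solvability rests on Zhou's theorem on singular integral operators. The asymptotics come from a deformation of the matrix problem, two separate model problems for $\gamma<1$ and $\gamma=1$, and small-norm theory. The later papers \cite{BB20,B22} on the related determinants also use nonlinear steepest descent.

None of these tools is needed here. We write $\M$ as a series, and a telescoping sum shows that its first column is bounded in the upper half-plane \emph{uniformly in $x$}. With this bound the remainder is a single scalar integral, estimated by moving its contour. Parts (c)--(f) are all read off from this one estimate, Lemma \ref{key}.
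\end{rem}

\begin{rem}[The source of the error]
Lemma 10 of \cite{M} takes $\pm i\kappa$ to be the only zeros of $1-\gamma\e^{-k^2/2}$, and the contours are later moved arbitrarily far from $\R$. But the points $\pm iz_n$ are zeros too.
\end{rem}

\begin{rem}[Borrowed ideas]
Equation \eqref{GLM} is the classical Marchenko equation. Its iterates describe the Gaussian random walk with alternating barriers of \cite{PTZ,FTZ}. Differentiation in the position of a barrier is used in \cite{PTZ}, where (e) also appears, as an exit probability and with an algebraic remainder. Wiener-Hopf factorization is a standard approach to two-sided exit problems; see Kemperman \cite{K} and, for Gaussian steps, Lotov \cite{L}. The number $\zeta(\frac12)$ is familiar from Gaussian overshoots \cite{CP}. Our functions $S$ and $\rho$ are, up to rational factors, the $\widehat\delta$ and $L$ of \cite{M}. The idea of getting (e) from the point $k=0$ is also from \cite{M}, where it is credited to O.~Gamayun. No result of these papers is used in the proofs.
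\end{rem}

\section{Solution by a series, and proof of (a), (b)}

Let $h(y)=\pi^{-1/2}\e^{-y^2}$. Suppressing the dependence on $x$, define for $y\in\R$
\[
p_1(y)=h(2x+y),\qquad p_{n+1}(y)=\int_0^\infty h(2x+y+v)\,p_n(v)\,\d v,
\]
and put $m_0=1$, $m_n=\int_0^\infty p_n(y)\,\d y$. We have $0<h<1$, $\int_\R h=1$, and $\int_0^\infty h(2x+y+v)\,\d y\le m_1<1$ for $v\ge0$. Hence
\begin{equation}\label{mass}
m_n\le m_1^n,\qquad 0<p_n(y)\le m_{n-1},\qquad \int_{-\infty}^0p_n(y)\,\d y=m_{n-1}-m_n.
\end{equation}
So for every $\gamma\in[0,1]$ the two series $P_\pm=\sum_{n\ge1}(\pm\sqrt\gamma)^np_n$ converge uniformly and in $L^1(\R)$, and
\begin{equation}\label{GLM}
P_\pm(y)=\pm\sqrt\gamma\left(h(2x+y)+\int_0^\infty h(2x+y+v)\,P_\pm(v)\,\d v\right),\qquad y\in\R.
\end{equation}
We work in the variable $z=-ik$. Set $r(z)=-R(iz)=\sqrt\gamma\,\e^{z^2/4}$ and, for $\Re z\ge0$,
\[
f_\pm(z)=1+\int_0^\infty P_\pm(y)\e^{-zy}\,\d y,\qquad g_\pm(z)=1-\int_{-\infty}^0P_\pm(y)\e^{zy}\,\d y.
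\]

\begin{lemma}\label{fg}
For all $x\in\R$ and $\gamma\in[0,1]$,
\begin{equation}\label{bound}
|g_\pm(z)|\le2,\qquad \Re z\ge0.
\end{equation}
The functions $f_\pm,g_\pm$ extend to entire functions, which satisfy
\begin{align}
f_\pm(-z)&=g_\pm(z)\pm r(z)\e^{-2xz}f_\pm(z),\label{right}\\
(1-r(z)^2)f_\pm(z)&=g_\pm(-z)\pm r(z)\e^{2xz}g_\pm(z).\label{left}
\end{align}
For fixed $x$, as $z\to\infty$ in $\Re z\ge0$,
\begin{equation}\label{infty}
f_\pm(z)=1+\frac{P_\pm(0)}z+\Oh(z^{-2}),\qquad g_\pm(z)=1-\frac{P_\pm(0)}z+\Oh(z^{-2}).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{mass}, $|g_\pm(z)-1|\le\sum_{n\ge1}(m_{n-1}-m_n)=1$, which gives \eqref{bound}. By \eqref{GLM}, $P_\pm$ is smooth with integrable derivatives, so two integrations by parts give \eqref{infty}.

Also by \eqref{GLM}, $|P_\pm(y)|\le\mathrm{const}\cdot h(2x+y)$ for $y\ge-2x$, so $f_\pm$ is entire. For imaginary $z$, multiply \eqref{GLM} by $\e^{zy}$ and integrate over $\R$. Since $\int_\R h(y)\e^{zy}\d y=\e^{z^2/4}$, the result is \eqref{right}, which in turn continues $g_\pm$ to the whole plane. Finally, express $g_\pm(z)$ and $g_\pm(-z)$ through $f_\pm$ by \eqref{right}; this gives \eqref{left}.
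\end{proof}

\begin{lemma}
Let $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The only solution of Riemann-Hilbert problem \ref{RHP} is given by
\[
\M(iz)=\frac12\begin{pmatrix}g_+(z)+g_-(z)&f_+(z)-f_-(z)\\g_+(z)-g_-(z)&f_+(z)+f_-(z)\end{pmatrix},\qquad \M(-iz)=\sigma_1\M(iz)\sigma_1,\qquad\Re z>0.
\]
Consequently
\begin{equation}\label{q}
q(x;\gamma)=P_+(0)-P_-(0)=2\sum_{n\ \mathrm{odd}}\gamma^{n/2}p_n(0).
\end{equation}
\end{lemma}
\begin{proof}
Analyticity, continuity and normalization follow from Lemma \ref{fg}. At a real point $k=iz$, the row $(1,\pm1)\M$ has the boundary values $(g_\pm(z),\pm f_\pm(z))$ from above and $(f_\pm(-z),\pm g_\pm(-z))$ from below. The two entries of the jump relation for this row are therefore \eqref{right} and \eqref{left}.

The jump matrix has determinant one, so $\det\M\equiv1$ by the theorems of Morera and Liouville. By the same theorems, $\widetilde\M\M^{-1}$ is the identity for any other solution $\widetilde\M$. Formula \eqref{q} follows from \eqref{infty}.
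\end{proof}

In particular $q>0$ for $\gamma>0$, as was suggested in \cite[Remark 4]{M}.

\begin{proof}[Proof of (a), (b)]
Let $H_x$ be the operator on $L^1(0,\infty)$ with kernel $h(2x+y+v)$. Its norm is at most $m_1<1$. The map $x\mapsto h(2x+\cdot)$ is smooth with values in $L^1(\R)\cap L^\infty(\R)$, so $x\mapsto H_x$ is smooth in operator norm. With $\theta=\pm\sqrt\gamma$, the restriction of $P_\pm$ to $(0,\infty)$ is $\theta(1-\theta H_x)^{-1}p_1$, a smooth $L^1$-valued function of $(x,\theta)\in\R\times[-1,1]$. By \eqref{GLM}, $P_\pm(0)$ is smooth in $(x,\theta)$ too. Now use \eqref{q}.
\end{proof}

\section{Integration from $x=+\infty$}

\begin{lemma}\label{integrals}
Let $\gamma\in[0,1]$. Then $q(x;\gamma)=\Oh(\e^{-4x^2})$ as $x\to+\infty$, and for all $x\in\R$
\[
P_+(0)+P_-(0)=\int_x^\infty q^2(y;\gamma)\,\d y,\qquad f_\pm(0)=\exp\left(\pm\int_x^\infty q(y;\gamma)\,\d y\right).
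\]
\end{lemma}
\begin{proof}
With $y_0=0$ we have
\[
m_n=\int_{(0,\infty)^n}\prod_{j=1}^nh(2x+y_{j-1}+y_j)\,\d y_1\cdots\d y_n,
\]
and $p_n(0)$ is the same integral with $y_n$ frozen at $0$. Consider $m_n$ for any $n$, and $p_n(0)$ for even $n$. For each odd $j$ take $y_j+2x$ as a new variable. Every factor contains exactly one odd index, so $x$ leaves the integrand and appears only in the lower limits, which equal $2x$. Differentiating the $j$-th limit gives $-2$ times the integral with $y_j$ frozen at $0$, and that integral is a product of two shorter ones. Thus
\[
\partial_xm_n=-2\sum_{j\le n,\ j\text{ odd}}p_j(0)\,m_{n-j},\qquad
\partial_xp_n(0)=-2\sum_{j<n,\ j\text{ odd}}p_j(0)\,p_{n-j}(0)\quad(n\text{ even}).
\]
Multiply by $(\pm\sqrt\gamma)^n$ and sum. By \eqref{mass} the series converge locally uniformly in $x$, and by \eqref{q} we get
\[
\partial_xf_\pm(0)=\mp q\,f_\pm(0),\qquad \partial_x\big(P_+(0)+P_-(0)\big)=-q^2.
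\]
For $x\ge0$ we have $m_1\le\frac12$ and $p_n(0)\le h(2x)m_{n-1}$, and $m_1\to0$ as $x\to+\infty$. Hence $P_\pm(0)=\Oh(\e^{-4x^2})$ and $f_\pm(0)\to1$. It remains to integrate from $+\infty$.
\end{proof}

\section{The limit $x\to-\infty$, and proof of (c), (d)}

From now on $\gamma\in(0,1]$ is fixed, so that $r(z)=\e^{(z^2-\kappa^2)/4}$.

\subsection{Functions $E(z)$, $S(z)$, $\rho(z)$}

The function
\[
E(z)=\frac{1-r(z)^2}{\kappa^2-z^2}
\]
is entire, even and positive on $i\R$, and $E(\kappa)=\frac12$. Its zeros are the points $\pm z_n$, and they are simple. The numbers $(\Re z_n)^2=\frac12\big(\kappa^2+\sqrt{\kappa^4+16\pi^2n^2}\big)$ increase to infinity with $|n|$, and $\mu>\max(\kappa,1)$.

Consequently $\phi(s)=\ln[(s^2+1)E(is)]$, taken real on $\R$, is even and analytic in the strip $|\Im s|<1$. It is $\Oh(s^{-2})$ at both ends of the strip. Define
\[
S(z)=\frac1{z+1}\exp\left[\frac1{2\pi i}\int_{\R-i/2}\frac{\phi(s)\,\d s}{s-iz}\right]\quad(\Re z>-\tfrac12),\qquad \rho(z)=\frac{r(z)S(z)^2}{E(z)}.
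\]

\begin{lemma}\label{S}
\begin{enumerate}
\item In $\Re z\ge0$, $|(z+1)S(z)|$ lies between two positive constants. The function $S$ extends to an entire function with $S(z)S(-z)=E(z)$, so that $\rho(z)=r(z)S(z)/S(-z)$.
\item $S(z)=T(z)/(z+\kappa)$ for $\Re z>0$. Also $S>0$ on $[0,\infty)$, and $1/S(z)=z+\kappa+T_1+o(1)$ as $z\to+\infty$.
\item The poles of $\rho$ in $\Re z\ge0$ are the points $z_n$. They are simple, with residues
\[
b_n=(-1)^n(z_n^2-\kappa^2)S(z_n)^2/z_n,\qquad b_{-n}=\overline{b_n}.
\]
In any strip $0\le\Re z\le\nu$ we have $\rho(z)=\Oh(\e^{-(\Im z)^2/4})$ as $z\to\infty$.
\item If $\gamma<1$, then $\rho(\kappa)=L_{-1}/(2\kappa)>0$. If $\gamma=1$, then $S(0)=1/\sqrt2$, $\rho(0)=1$, and $-\rho'(0)$ equals both expressions for $L_1$ in (d).
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $\Re z\ge0$ we have $|s-iz|\ge\frac12$ on the contour, so the exponent in $S$ is bounded. For $|\Re z|<\frac12$, change $s$ to $-s$ in the integral for $S(-z)$. The two exponents then add up to the residue $\phi(iz)=\ln[(1-z^2)E(z)]$. This gives $S(z)S(-z)=E(z)$, and $S(z)=E(z)/S(-z)$ is the continuation.

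2. For $z>0$, raise the contour to $\R$. As $\phi$ is even, the exponent becomes $\frac z{2\pi}\int_\R\frac{\phi(s)\d s}{s^2+z^2}$. The elementary integral $\frac z{2\pi}\int_\R\frac{\ln(s^2+a^2)}{s^2+z^2}\d s=\ln(z+a)$, with $a=1$ and $a=\kappa$, gives
\[
(z+\kappa)S(z)=\exp\left[\frac z{2\pi}\int_\R\frac{\ln(1-\gamma\e^{-s^2/2})}{s^2+z^2}\,\d s\right]=T(z).
\]
This is positive, and equals $1-T_1/z+o(1/z)$ by dominated convergence. The identity extends analytically to $\Re z>0$.

3. We have $r(z_n)=(-1)^n$, $E'(z_n)=z_n/(z_n^2-\kappa^2)$ and $S(\bar z)=\overline{S(z)}$. At the ends of the strip $E(z)\sim-z^{-2}$, so $\rho=\Oh(|r|)$.

4. Since $E(\kappa)=\frac12$ and $r(\kappa)=1$, we have $\rho(\kappa)=2S(\kappa)^2$. For $\gamma<1$ this is $L_{-1}/(2\kappa)$ by item 2. For $\gamma=1$, item 1 gives $S(0)^2=\frac12$, $\rho(0)=1$ and
\[
-\rho'(0)=-\frac{2S'(0)}{S(0)}=2-\frac1\pi\int_{\R-i/2}\frac{\phi(s)}{s^2}\,\d s.
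\]
Deforming the contour to $\Sigma$ gives the first expression for $L_1$. For the second, integrate by parts and move the contour to $\R$:
\[
L_1=2-\frac1\pi\int_\R\left(\frac2{s^2+1}+\frac1{\e^{s^2/2}-1}-\frac2{s^2}\right)\d s
=-\frac{\sqrt2}\pi\int_0^\infty\left(\frac1{\e^t-1}-\frac1t\right)\frac{\d t}{\sqrt t}.
\]
The last integral is $\Gamma(\frac12)\zeta(\frac12)$, see \cite[\S2.7]{T}.
\end{proof}

\subsection{The main estimate}

Put
\[
w_\pm(z)=\frac{g_\pm(z)}{S(z)},\qquad c_\pm=\kappa+T_1-P_\pm(0),\qquad \Delta_\pm(z)=w_\pm(z)-z-c_\pm.
\]
The zeros of $S$ are the points $-z_n$, so $w_\pm$ is analytic in $\Re z>-\mu$. By \eqref{infty} and Lemma \ref{S}, $\Delta_\pm(z)\to0$ as $z\to+\infty$ with $x$ fixed. By \eqref{q} and Lemma \ref{integrals},
\begin{equation}\label{qc}
q(x;\gamma)=c_--c_+,\qquad \int_x^\infty q^2(y;\gamma)\,\d y=2T_1+2\kappa-c_+-c_-.
\end{equation}
Division of \eqref{left} by $S(-z)$ gives
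\begin{equation}\label{star}
(\kappa^2-z^2)S(z)f_\pm(z)=w_\pm(-z)\pm\rho(z)\e^{2xz}w_\pm(z).
\end{equation}
We show that $w_\pm$ is exponentially close to $z+c_\pm$. The vanishing of the left side of \eqref{star} at $z=\kappa$ will then determine $c_\pm$.

\begin{lemma}\label{key}
Fix $z$ with $\Re z>-\mu$, and fix $\nu>\mu$ different from all $\Re z_n$. As $x\to-\infty$,
\begin{equation}\label{poles}
\Delta_\pm(z)=\pm\sum_{\Re z_n<\nu}\frac{b_n\e^{2xz_n}w_\pm(z_n)}{z+z_n}+\Oh(\e^{2\nu x}),
\end{equation}
and this formula may be differentiated in $z$. In particular, $\Delta_\pm(z)$ and $\Delta_\pm'(z)$ are $\Oh(\e^{2\mu x})$.
\end{lemma}
\begin{proof}
By \eqref{bound} and Lemma \ref{S}, there is a constant $K$, \emph{independent of $x$}, such that
\begin{equation}\label{wbound}
|w_\pm(\xi)|\le K(1+|\xi|),\qquad\Re\xi\ge0.
\end{equation}
Let first $\Re z>0$. Closing the contour to the left, we get from Cauchy's formula
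\[
w_\pm''(z)=\frac1{\pi i}\int_{-i\infty}^{i\infty}\frac{w_\pm(-\xi)}{(\xi+z)^3}\,\d\xi.
\]
Substitute $w_\pm(-\xi)$ from \eqref{star}. For fixed $x$, the term $(\kappa^2-\xi^2)S(\xi)f_\pm(\xi)$ is analytic and $\Oh(1+|\xi|)$ in $\Re\xi\ge0$. Closing the contour to the right shows that it contributes nothing. Therefore
\[
\Delta_\pm(z)=\mp\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{\rho(\xi)\e^{2x\xi}w_\pm(\xi)}{\xi+z}\,\d\xi,
\]
because the two sides have the same second derivative and both tend to $0$ as $z\to+\infty$.

Now move the contour to $\Re\xi=\nu$, as the Gaussian decay of $\rho$ permits. The residues give the sum in \eqref{poles}. The remaining integral is analytic in $\Re z>-\nu$, so the resulting identity persists in $\Re z>-\mu$. By \eqref{wbound}, this integral and its $z$-derivative are $\Oh(\e^{2\nu x})$. The last assertion follows because, again by \eqref{wbound}, each $w_\pm(z_n)$ is bounded in $x$.
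\end{proof}

\subsection{The case $\gamma<1$, and proof of (c)}

Let $\lambda=\rho(\kappa)\e^{2\kappa x}=L_{-1}\e^{2\kappa x}/(2\kappa)$, which tends to $0$. At $z=\kappa$, identity \eqref{star} reads
\begin{equation}\label{condc}
w_\pm(-\kappa)\pm\lambda\,w_\pm(\kappa)=0.
\end{equation}
Insert $w_\pm(z)=z+c_\pm+\Delta_\pm(z)$ and solve for $c_\pm$. Since $\kappa<\mu$, Lemma \ref{key} applies at $\kappa$ and $-\kappa$, and
\begin{equation}\label{cc}
c_\pm=\kappa\,\frac{1\mp\lambda}{1\pm\lambda}-\Delta_\pm(-\kappa)+o(\e^{2\mu x}),\qquad \Delta_\pm(-\kappa)=\Oh(\e^{2\mu x}).
\end{equation}
Now \eqref{qc} gives
\[
q(x;\gamma)=\frac{4\kappa\lambda}{1-\lambda^2}+\Oh(\e^{2\mu x}),\qquad
\int_x^\infty q^2(y;\gamma)\,\d y=2T_1-\frac{4\kappa\lambda^2}{1-\lambda^2}+\Oh(\e^{2\mu x}),
\]
which is (c).\qed

\subsection{The case $\gamma=1$, and proof of (d)}

Here the left side of \eqref{star} has a double zero at $z=0$, while $\rho(z)\e^{2xz}=1-(L_1-2x)z+\Oh(z^2)$. Take the value of \eqref{star} at $0$ for the upper sign, and its derivative at $0$ for the lower sign. For $x<0$ this gives
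\begin{equation}\label{condd}
w_+(0)=0,\qquad w_-(0)=\frac{2w_-'(0)}{L_1-2x}.
\end{equation}
By Lemma \ref{key} it follows that
\begin{equation}\label{cd}
c_+=-\Delta_+(0),\qquad c_-=\frac2{L_1-2x}-\Delta_-(0)+o(\e^{2\mu x}),\qquad\Delta_\pm(0)=\Oh(\e^{2\mu x}).
\end{equation}
Substitution into \eqref{qc} gives (d).\qed

\section{An exact formula for $\int_x^\infty q$, and proof of (e)}

Let $\gamma=1$. At $z=0$, identity \eqref{right} gives $g_-(0)=2f_-(0)$. By Lemmas \ref{integrals} and \ref{S}, this means that $w_-(0)=2\sqrt2\,\exp(-\int_x^\infty q)$. Comparing with \eqref{condd}, we find for $x<0$
\begin{equation}\label{exact}
\int_x^\infty q(y;1)\,\d y=\ln(L_1-2x)+\tfrac12\ln2-\ln w_-'(0).
\end{equation}
Since $w_-'(0)=1+\Delta_-'(0)=1+\Oh(\e^{2\mu x})$, we obtain (e).\qed

\section{Further terms, and proof of (f)}

\begin{proof}[Proof of (f)]
By \eqref{qc}, \eqref{cc} and \eqref{cd}, for every $\gamma\in(0,1]$ we have $c_\pm\to\kappa$ and
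\[
q-q_0=\Delta_+(-\kappa)-\Delta_-(-\kappa)+o(\e^{2\mu x}).
\]
By Lemma \ref{key}, $w_\pm(z_n)\to z_n+\kappa$. Take $\mu<\nu<\Re z_2$ in \eqref{poles}, so that only the conjugate terms $n=1$ and $n=-1$ occur. Then
\[
q-q_0=\Re\left(4b_1\frac{z_1+\kappa}{z_1-\kappa}\,\e^{2z_1x}\right)+o(\e^{2\mu x}).
\]
By Lemma \ref{S} the coefficient equals $-4T(z_1)^2/z_1=A$. It is nonzero because $T$ is an exponential.

As $\Im z_1\neq0$, there are intervals of a fixed length, receding to $-\infty$, on which $q+q_0\ge q-q_0\ge\frac12|A|\e^{2\mu x}$. This settles the two remainders for $q$. The main terms of $\int_x^\infty q^2$ and $\int_x^\infty q$ have derivatives $-q_0^2$ and $-q_0$, so the other remainders have derivatives $q_0^2-q^2$ and $q_0-q$. Across each of these intervals they change by at least a positive constant times $\e^{4\mu x}$. Hence they are not $\Oh(\e^{-C|x|})$ when $C>4\mu$.
\end{proof}

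An arbitrary exponent is recovered by keeping more terms of \eqref{poles}.

\begin{prop}\label{anyC}
Fix $\gamma\in(0,1]$ and $C>0$, and take $\nu>\max(\mu,C/2)$ different from all $\Re z_n$. For large negative $x$ and each sign, there is exactly one rational function
\[
W_\pm(z)=z+\tilde c_\pm\pm\sum_{\Re z_n<\nu}\frac{b_n\e^{2xz_n}a_n^\pm}{z+z_n}
\]
that satisfies $W_\pm(z_n)=a_n^\pm$ for these $n$, together with \eqref{condc} if $\gamma<1$, or \eqref{condd} if $\gamma=1$. If $c_\pm$ and $w_-$ are replaced by $\tilde c_\pm$ and $W_-$, then \eqref{qc} and, for $\gamma=1$, \eqref{exact} hold up to $\Oh(\e^{-C|x|})$ as $x\to-\infty$.
\end{prop}
\begin{proof}
The conditions form a finite square linear system for $(\tilde c,(a_n))$. As $x\to-\infty$, its matrix tends to that of the invertible map $(\tilde c,(a_n))\mapsto(\tilde c,(a_n-\tilde c))$. So for large negative $x$ it has a uniformly bounded inverse. By Lemma \ref{key}, the numbers $c_\pm$, $w_\pm(z_n)$ satisfy the same system up to $\Oh(\e^{2\nu x})$. Hence $c_\pm-\tilde c_\pm$ and $w_\pm(z_n)-a_n^\pm$ are $\Oh(\e^{2\nu x})$. By the derivative of \eqref{poles}, so is $w_-'(0)-W_-'(0)$.
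\end{proof}

\begin{thebibliography}{99}

\bibitem{BB18} J.~Baik, T.~Bothner, The largest real eigenvalue in the real Ginibre ensemble and its relation to the Zakharov-Shabat system, arXiv:1808.02419.

\bibitem{BB20} J.~Baik, T.~Bothner, Edge distribution of thinned real eigenvalues in the real Ginibre ensemble, arXiv:2008.01694.

\bibitem{B22} T.~Bothner, A Riemann-Hilbert approach to Fredholm determinants of Hankel composition operators: scalar-valued kernels, arXiv:2205.15007.

\bibitem{CP} J.~T.~Chang, Y.~Peres, Ladder heights, Gaussian random walks and the Riemann zeta function, Ann. Probab. 25 (1997), 787--802.

\bibitem{FTZ} W.~FitzGerald, R.~Tribe, O.~Zaboronski, Sharp asymptotics for Fredholm Pfaffians related to interacting particle systems and random matrices, arXiv:1905.03754.

\bibitem{K} J.~H.~B.~Kemperman, A Wiener-Hopf type method for a general random walk with a two-sided boundary, Ann. Math. Statist. 34 (1963), 1168--1193.

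\bibitem{L} V.~I.~Lotov, On some boundary crossing problems for Gaussian random walks, Ann. Probab. 24 (1996), 2154--2171.

\bibitem{M} A.~Minakov, On the solution of the Zakharov-Shabat system, which arises in the analysis of the largest real eigenvalue in the real Ginibre ensemble, arXiv:1905.03369.

\bibitem{PTZ} M.~Poplavskyi, R.~Tribe, O.~Zaboronski, On the distribution of the largest real eigenvalue for the real Ginibre ensemble, arXiv:1603.05849.

\bibitem{RS} B.~Rider, C.~D.~Sinclair, Extremal laws for the real Ginibre ensemble, Ann. Appl. Probab. 24 (2014), 1621--1651.

\bibitem{T} E.~C.~Titchmarsh, The Theory of the Riemann Zeta-Function, 2nd ed., Oxford University Press, 1986.

\end{thebibliography}

\end{document}
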